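# How much smoothness does the radial basis function method need?

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Gutmann's radial basis function method converges for every continuous objective if infinitely many of its target values are low compared with the maximum norm of the interpolant. Simple target rules ignore this norm, and we ask what they require of the objective instead. On connected Lipschitz domains in $\mathbb R^d$, $d\ge2$, we prove convergence for linear, thin plate and cubic splines when every target lies a fixed distance or more below the best known value and the objective is in $C^\alpha$, $\alpha>(d-1)/2$. For cubic splines this exponent cannot be lowered. For each $\alpha<(d-1)/2$, the method misses the global minimum of some $C^\alpha$ function on a box with one slightly roughened face, for suitable initial points. This happens with a fixed margin and with Gutmann's cycle of targets.

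## 1 Introduction

The method of Gutmann [3] seeks the global minimum of an expensive function $f$ on a compact set $\mathcal D\subset\mathbb R^d$. It interpolates the known values by a radial basis function $s_n$ and selects a target $f_n^*$. It then evaluates $f$ where the value $f_n^*$ would add least to the "bumpiness" of the interpolant.

For $\phi(r)=r$, $r^2\log r$ and $r^3$, put $\kappa=1$, $2$ and $3$, respectively. Theorem 7 of [3], with its parameter $\rho$ set to zero, gives convergence for every continuous $f$ if
$$\min_{\mathcal D}s_n-f_n^*>\tau\|s_n\|_\infty \tag{1.1}$$
for some $\tau>0$ and infinitely many $n$. Corollary 11 of [3] removes the factor $\|s_n\|_\infty$ when $f$ has $\lceil(d+\kappa)/2\rceil$ continuous derivatives. Such an $f$ lies in the native space of $\phi$, so its interpolants are bounded.

The targets in the experiments of [3], however, are computed from the function values and $\min s_n$. They do not react when $s_n$ becomes very large in an unexplored region. Can the method be trapped in this way, and how smooth must $f$ be to prevent it?

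We show that, for cubic splines with a fixed margin at every step, the critical Hölder exponent on connected Lipschitz domains is $(d-1)/2$. This is two derivatives below the Sobolev order $(d+3)/2$ of the native space. The reason is geometric. If the method avoids a ball, then its points can spread only over a set of dimension about $d-1$. Data on such a set can produce a sufficiently high interpolant only if they have at most $(d-1)/2$ derivatives.

The closest earlier results that we know make stronger assumptions or change the algorithm. Vazquez and Bect [7] and Bull [1] prove convergence of the related expected improvement method for objectives in the native space. Wynne, Briol and Girolami [10] allow rougher objectives, of Sobolev order above $d/2$, but force the new points to have nearly maximal predictive variance. Error bounds outside the native space, such as those of Narcowich, Ward and Wendland [6], depend on the mesh ratio, over which we have no control. Yarotsky [11] shows that expected improvement can fail for Gaussian kernels. There the predictive variance can vanish in an empty ball, which is impossible for splines.

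Sections 2 and 3 recall the interpolation theory and the method. The results are stated in Subsection 4.1 and proved in Subsections 4.2 and 4.3. Sections 5 and 6 apply them to the P-algorithm and to practical target rules.

## 2 Interpolation by radial basis functions and estimates of bumpiness

Throughout, $d\ge2$. We let $m=0$ in the linear case and $m=1$ otherwise. The letters $c$ and $C$ denote positive constants whose values may change. By $C^\alpha$ we mean the usual Hölder space of bounded functions on $\mathbb R^d$, restricted to $\mathcal D$ where appropriate.

Let $\mathcal V$ be the space of finite sums $\lambda=\sum\lambda_i\delta_{y_i}$ that annihilate the polynomials $\Pi_m$, with the Hilbert norm
$$\|\lambda\|_\phi^2=(-1)^{m+1}\sum_{i,j}\lambda_i\lambda_j\phi(\|y_i-y_j\|).$$
A *spline* is a function $s=\lambda*\phi+q$, where $\lambda\in\mathcal V$, $q\in\Pi_m$ and $\lambda*\phi=\sum\lambda_i\phi(\|\cdot-y_i\|)$. Its bumpiness is $|s|_\phi=\|\lambda\|_\phi$. For any function $F$ on a set $Y$, define
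$$|F|_Y=\sup\{\lambda(F):\lambda\in\mathcal V,\ \operatorname{supp}\lambda\subset Y,\ \|\lambda\|_\phi\le1\}.$$

The following facts are standard ([3], [8]). If $X$ is finite and $\Pi_m$-unisolvent, then $F$ has a unique spline interpolant $I_XF$ with centres in $X$. We have $|I_XF|_\phi=|F|_X$, and $|s|_Y\le|s|_\phi$ for every spline. The power function
$$P_X(y)=\max\{w(y):w\text{ a spline},\ w|_X=0,\ |w|_\phi\le1\} \tag{2.1}$$
satisfies
$$|F(y)-I_XF(y)|^2=P_X(y)^2\big(|F|_{X\cup\{y\}}^2-|F|_X^2\big). \tag{2.2}$$

Choose $d'\in\{d,d+1\}$ so that $d'+\kappa=2k$ is even, and regard $\mathbb R^d$ as a subspace of $\mathbb R^{d'}$. Then ([8], Chapter 8)
$$\|\lambda\|_\phi^2=c\int_{\mathbb R^{d'}}|\hat\lambda(\zeta)|^2\|\zeta\|^{-2k}d\zeta. \tag{2.3}$$
Extend splines to $\mathbb R^{d'}$ by their defining formula. For splines $s$ and for $F\in C_c^\infty(\mathbb R^{d'})$, Plancherel's theorem gives
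$$\|\nabla^ks\|_{L^2(\mathbb R^{d'})}\le C|s|_\phi,\qquad |F|_{\mathbb R^d}\le C\|\nabla^kF\|_{L^2(\mathbb R^{d'})}. \tag{2.4}$$

A *bump of radius $r$ and size $b$* is a smooth function supported in a ball of radius $r$, whose derivatives of order $l\le k$ are at most $Cbr^{-l}$. Let $F_i$ be bumps of radii $r_i$ and sizes $b_i$ whose balls have bounded overlap. If $d'>d$, cut them off at height $r_i$ in the extra variable. Then (2.4) yields
$$\Big|\sum F_i\Big|_{\mathbb R^d}^2\le C\sum b_i^2r_i^{-\kappa}. \tag{2.5}$$
Applying (2.2) to a single bump, we obtain
$$P_X(y)\ge c\operatorname{dist}(y,X)^{\kappa/2}. \tag{2.6}$$

Finally, fix points $u_j$ that have a Lagrange basis $L_j$ of $\Pi_m$, and put $\xi(x)=\delta_x-\sum L_j(x)\delta_{u_j}\in\mathcal V$. If $X$ contains the $u_j$, then $P_X(y)$ is the distance from $\xi(y)$ to the span of $\xi(X)$. For $x,y$ in a bounded set and $r=\|x-y\|$, formula (2.3) gives
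$$\|\xi(x)-\xi(y)\|_\phi^2\le\begin{cases}Cr,&\kappa=1,\\ Cr^2\log(2+1/r),&\kappa=2,\\ Cr^2,&\kappa=3.\end{cases} \tag{2.7}$$
In the cubic case it also shows that $\xi$ is differentiable in the completion of $\mathcal V$, and that
$$\|\xi'(x)-\xi'(y)\|\le Cr^{1/2},\qquad \|\nabla s(x)-\nabla s(y)\|\le C|s|_\phi r^{1/2} \tag{2.8}$$
for all splines $s$. The constant in (2.8) depends only on $d$.

## 3 The method and its target values

Write $X_n=\{x_1,\dots,x_n\}$, $s_n=I_{X_n}f$, $P_n=P_{X_n}$ and $\Delta_n=\operatorname{dist}(x_n,X_{n-1})$. The coefficient $\mu_n$ of [3] satisfies $|\mu_n|=P_n^{-2}$, so the method takes the following form.

**Algorithm 1 (Gutmann [3])**

*Initial step:* Choose a unisolvent set $X_{n_0}\subset\mathcal D$.

*Iteration step:* Choose an admissible target. This means $-\infty\le f_n^*\le\min_{\mathcal D}s_n$, where the last inequality must be strict if a point of $X_n$ minimizes $s_n$. Let $x_{n+1}$ minimize
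$$\frac{s_n(y)-f_n^*}{P_n(y)},\qquad y\in\mathcal D\setminus X_n. \tag{3.1}$$
If $f_n^*=-\infty$, let $x_{n+1}$ maximize $P_n$.

The method *converges* if $\inf_nf(x_n)=\min_{\mathcal D}f$. We consider two conditions on the targets, with constants $\tau,\Gamma>0$:
$$f_n^*\le\min_{i\le n}f(x_i)-\tau, \tag{3.2}$$
$$f_n^*\ge\min_{\mathcal D}s_n-\Gamma\Big(1+\max_{i\le n}|f(x_i)|+\big|\min_{\mathcal D}s_n\big|\Big). \tag{3.3}$$
The first demands a fixed improvement. The second says that the target does not respond to large positive values of $s_n$. The rule $f_n^*=\min s_n-\tau$ satisfies both.

## 4 Convergence of the method

### 4.1 Convergence results

**Theorem 2** *Let $\phi$ be linear, thin plate or cubic. Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be the closure of a bounded connected open set with Lipschitz boundary, and let $f\in C^\alpha$ with $\alpha>(d-1)/2$. If (3.2) holds for all sufficiently large $n$, then the points of Algorithm 1 are dense in $\mathcal D$. In particular, the method converges.*

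For the converse, call a set
$$\{(z,t)\in[-2,2]^{d-1}\times[0,2]:t\ge b(z)\}$$
a *$\vartheta$-box* if $0\le b\le1$ and $b$ has Lipschitz constant at most $\vartheta$. Such a set satisfies the assumption of Theorem 2.

**Theorem 3** *Let $\phi(r)=r^3$, $d\ge2$, $0<\alpha<(d-1)/2$ and $\vartheta,\Gamma>0$. There exist a $\vartheta$-box and initial points with the following property. Take any deterministic rule that chooses admissible targets and minimizers of (3.1), and that satisfies (3.3) whenever the data are not constant. Then the method fails to converge for some $f\in C^\alpha$.*

**Corollary 4** *Let $\phi(r)=r^3$ and $f_n^*=\min s_n-\tau$. On the domains of Theorem 2, the method converges for all Lipschitz functions if $d=2$. It can fail for a continuous function in every dimension $d\ge2$, and for an $l$ times continuously differentiable function if $d\ge2l+2$.*

Theorem 2 requires the margin on every late iteration, whereas (1.1) is needed only infinitely often. This difference is worth at least $3/2$ derivatives.

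**Theorem 5** *Let $\phi(r)=r^3$, $d\ge2$, $0<\alpha<(d+2)/2$ and $\vartheta,\tau>0$. There exist a $\vartheta$-box, a function $f\in C^\alpha$ and a run of Algorithm 1 that does not converge, although $f_n^*\le\min s_n-\tau$ for infinitely many $n$.*

Thus, for cubic splines and odd $d\ge3$, the integer $(d+3)/2$ in Corollary 11 of [3] cannot be replaced by a smaller integer.

### 4.2 Proof of Theorem 2

By decreasing $\alpha$, we may assume that $\sigma:=2\alpha-d+1$ lies in $(0,1)$. Note that $2\alpha>1$. For a finite set $X\subset\mathcal D$, let $N(r)$ be the largest size of an $r$-separated subset of $X$, and define
$$\Theta(X,h)=\sup_{h\le r\le1}r^{d-1}N(r),\qquad 0<h\le1/2.$$
This quantity measures how far $X$ is from being $(d-1)$-dimensional. Always $\Theta\le C/h$. The first two lemmas bound the bumpiness in terms of $\Theta$, and the third bounds $\Theta$ in terms of the bumpiness. Their constants do not depend on $h$ or on the points after the initial ones.

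**Lemma 6** *With $\Theta=\Theta(X_n,h)$,*
$$|s_n|_\phi^2\le Ch^{\sigma-\kappa}\Theta+Ch^{2\alpha-1}\sum_{i\le n:\ \Delta_i<h}\Delta_i^{1-\kappa}.$$

**Proof:** Use a Littlewood–Paley decomposition $f=\sum_rf_r$ over $r=1,\frac12,\frac14,\dots$, with $\|\nabla^lf_r\|_\infty\le Cr^{\alpha-l}$ for $l\le k$. A partition of unity splits $f_r$ into bumps of size $r^\alpha$ and radius $r/3$.

For $r\ge h$, we keep only the bumps whose supports meet $X_n$. By (2.5),
$$|f_r|_{X_n}^2\le Cr^{2\alpha-\kappa}N(r)\le Cr^{\sigma-\kappa}\Theta.$$
Since $\sigma<\kappa$, the square roots sum to at most $(Ch^{\sigma-\kappa}\Theta)^{1/2}$.

For $r<h$, let $\varrho_i=\min\{h,\operatorname{dist}(x_i,X_n\setminus\{x_i\})\}$. Keep the bumps whose supports contain a point with $\varrho_i<r$. They vanish at all points with $\varrho_i\ge r$, and we match the values there by disjoint bumps of radii $\varrho_i/3$. Hence
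$$|f_r|_{X_n}^2\le Cr^{2\alpha}\sum_i\max\{r,\varrho_i\}^{-\kappa}\le Cr^{2\alpha-1}\sum_i\varrho_i^{1-\kappa}.$$
These square roots sum to at most $(Ch^{2\alpha-1}\sum\varrho_i^{1-\kappa})^{1/2}$.

At most $N(h)$ points have $\varrho_i=h$, and their contribution is covered by the first term of the lemma. If $\varrho_i<h$, let $x_j$ be a nearest neighbour of $x_i$. Then $\Delta_{\max\{i,j\}}\le\varrho_i$. Each index arises in this way a bounded number of times, because a point of $\mathbb R^d$ is a nearest neighbour of boundedly many others. □

A lower bound on the power function does not give separation of order $h$ when $\kappa\ge2$. Nevertheless, close points are rare. The volume argument below is of a kind used in the theory of greedy algorithms [2].

**Lemma 7** *Let $J$ be the set of indices $n_0<i\le n$ with $\Delta_i<h$ and $P_{i-1}(x_i)\ge h^{\kappa/2}$. Then, with $L=\log(1/h)$,*
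$$h^{2\alpha-1}\sum_{i\in J}\Delta_i^{1-\kappa}\le CL^{d+1}h^{\sigma-\kappa}\,\Theta(X_n,h).$$

**Proof:** We must bound the sum by $CL^{d+1}h^{2-d-\kappa}\Theta$. Take the $u_j$ in $X_{n_0}$. Let $x_{i'}$ be a nearest predecessor of $x_i$, and put $v_i=\xi(x_i)-\xi(x_{i'})$. Then $\|v_i\|_\phi\ge P_{i-1}(x_i)$.

If $\kappa\le2$, then (2.7) gives $\Delta_i\ge ch/L$ for $i\in J$. These points are therefore $ch/L$-separated, so $\#J\le CL^dN(h)$ and the bound follows.

Let $\kappa=3$ and $p=h^{3/2}$. Now (2.7) gives $\Delta_i\ge cp$. Fix a small constant $c_1$. The indices with $\Delta_i\ge c_1h$ are handled by separation, as above. The others fall into $O(L)$ classes of the form $\delta/2\le\Delta_i<\delta$, where $cp\le\delta\le c_1h$.

Fix a class and put $r=h^3/\delta^2$, so that $h\le r\le C$. Cover $X_n$ by at most $Cr^{1-d}\Theta$ balls of radius $c_1r$ with centres in $X_n$. Suppose that the ball with centre $z$ contains $M$ points of the class. By (2.8), each corresponding $v_i$ differs from $\xi'(z)(x_i-x_{i'})$ by at most $C\delta(2c_1r)^{1/2}$. This is at most $p/4$ if $c_1$ is small enough.

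The distance of $v_i$ from the span of the earlier $v_j$ is at least $P_{i-1}(x_i)\ge p$. Thus the exterior product of the $M$ vectors has norm at least $p^M$. Expand this product into main terms and errors. A nonzero term has at most $d$ factors in the range of $\xi'(z)$, each of bounded norm. Therefore
$$p^M\le2^M(C/p)^d(p/4)^M,$$
which gives $M\le CL$. The class contributes at most
$$CL\delta^{-2}r^{1-d}\Theta=CLh^{-3}r^{2-d}\Theta\le CLh^{-1-d}\Theta.$$
Summing over the classes completes the proof. □

The next lemma needs a property of polynomials, which also underlies the discrete Remez inequality of Yomdin [12].

**(P)** *There is a constant $C_1$, and for each $t\in(0,1]$ there is a number $\eta(t)>0$, such that the following holds. If $B\subset\mathbb R^d$ is a ball of radius $2r$ and $0\ne q\in\Pi_{k-1}$, then the $tr$-neighbourhood of $\{y\in B:|q(y)|\le\eta(t)\max_B|q|\}$ has volume at most $C_1tr^d$.*

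To see this, scale to $r=1$ and $\max_B|q|=1$. By compactness, the sublevel set has volume at most $t$ for all such $q$ if $\eta<1$ is small enough. Every other point of the neighbourhood is within distance $t$ of $\partial B$ or of $\{q=\pm\eta\}$. Wongkew [9] proves that, within a fixed ball, the $t$-neighbourhood of the zero set of a nonzero polynomial has volume at most $Ct$, where $C$ depends only on the ball, the dimension and the degree. This gives (P).

**Lemma 8** *Fix a ball $B(y_0,2r_0)\subset\mathcal D$ with $r_0\le1$, and constants $c_0,C_0>0$. Let $X\subset\mathcal D$ be a finite nonempty set that avoids this ball. Let the spline $u$ satisfy*
$$|u|\le C_0h^{\kappa/2}\ \text{ on }X,\qquad |u(y)|\ge c_0\operatorname{dist}(y,X)^{\kappa/2}-C_0h^{\kappa/2},\quad y\in\mathcal D. \tag{4.1}$$
*Then $\Theta(X,h)\le Ch^{-\sigma/2}(1+|u|_\phi^2)$, where $C$ is independent of $X$, $u$ and $h$.*

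**Proof:** We will choose a large $K$ and then a small $\delta>0$. Consider a scale $r\le r_0$ with $C_0h^{\kappa/2}\le\delta r^{\kappa/2}$. Define the continuous function
$$a(x)=r^{-\kappa/2}\sup_{B(x,2r)}|u|.$$
Call $x\in\mathcal D$ *good* if some $q\in\Pi_{k-1}$ satisfies $|r^{-\kappa/2}u-q|\le\delta$ on $B(x,2r)$, and *bad* otherwise.

If $x$ is bad, the Sobolev and Poincaré inequalities show that the integral of $\|\nabla^ku\|^2$ over the ball $B(x,2r)$ of $\mathbb R^{d'}$ is at least $c\delta^2$. By (2.4) and a covering argument, the $r$-neighbourhood of the bad set has volume at most
$$C\delta^{-2}r^d|u|_\phi^2. \tag{4.2}$$

We next find a value that $a$ cannot take at a good point. Since $\mathcal D$ is Lipschitz, $\operatorname{vol}(B(x,r/2)\cap\mathcal D)\ge cr^d$ for $x\in\mathcal D$. Fix $t_0\in(0,1]$ so that this volume always exceeds $C_1t_0r^d$, and put $a_0=c_0t_0^{\kappa/2}/2$.

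Let $x$ be good with $a(x)\ge a_0$, and write $B=B(x,2r)$. Then $\sup_B|q|\ge a_0-\delta$, while $|q|\le2\delta$ on $X\cap B$. For small $\delta$, (P) yields
$$\operatorname{vol}\{y:\operatorname{dist}(y,X\cap B)\le tr\}\le C_1tr^d\qquad\text{for }t=t_0\text{ and }t=1/K. \tag{4.3}$$
Thus some $y\in B(x,r/2)\cap\mathcal D$ has $\operatorname{dist}(y,X)\ge t_0r$. By (4.1), $a(x)\ge2a_0-\delta>a_0$. So every point with $a(x)=a_0$ is bad. Condition (4.1) also shows that $a>a_0$ on $B(y_0,r_0)$.

Now we use connectedness. Let $S=\{x\in\mathcal D:a(x)<a_0\}$. Define $w=0$ outside $S$, and on $S$ let $w$ be the smaller of $1$ and $r^{-1}$ times the distance to the bad set. Any segment in $\mathcal D$ that leaves $S$ contains a bad point, so $w$ is locally Lipschitz with constant $1/r$. Its gradient vanishes almost everywhere outside the neighbourhood in (4.2), and $w=0$ on $B(y_0,r_0)$. The Poincaré inequality on $\mathcal D$ gives
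$$\int_{\mathcal D}w\le C\int_{\mathcal D}\|\nabla w\|\le C\delta^{-2}r^{d-1}|u|_\phi^2.$$
Together with (4.2), this bounds the volume of $E:=S\cup\{\text{bad points}\}$ by $C\delta^{-2}r^{d-1}|u|_\phi^2$.

Cover $X$ by the balls $B(z,r)$, where $z$ runs through a largest $r$-separated subset of $X$. At most $C\delta^{-2}|u|_\phi^2/r$ of the centres satisfy $B(z,r/2)\cap\mathcal D\subset E$. For any other centre, $B(z,r)$ lies in a ball $B$ for which (4.3) holds. It therefore contains at most $C_2K^{d-1}$ points of any $r/K$-separated subset of $X$, where $C_2\ge2$ does not depend on $K$. Since $d\ge2$, we obtain
$$(r/K)^{d-1}N(r/K)\le C_2\,r^{d-1}N(r)+C_{K,\delta}|u|_\phi^2.$$

Choose $K$ with $K^{\sigma/2}\ge C_2$, and iterate from $r=r_0$. This gives $r^{d-1}N(r)\le Cr^{-\sigma/2}(1+|u|_\phi^2)$ for $r=r_0K^{-j}$, down to a fixed multiple of $h$. The remaining scales follow because changing $r$ by a bounded factor changes $N(r)$ by a bounded factor. □

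**Proof of Theorem 2:** Assume that a ball $B(y_0,2r_0)\subset\mathcal D$ contains no $x_n$. The best function values decrease to a limit. Hence, after increasing $n_0$, condition (3.2) implies
$$f_n^*\le f(x_{n+1})-2\tau/3,\qquad n\ge n_0. \tag{4.4}$$
Put $p_n=P_n(x_{n+1})$. Compactness gives $\Delta_n\to0$, so $p_n\to0$ by (2.7).

Call $n\ge n_0$ *regular* if $|f(x_{n+1})-s_n(x_{n+1})|\le\tau/3$. By (2.7) and (2.2), sums over the irregular $i$ with $n_0\le i<n$ satisfy
$$c\sum\Delta_{i+1}^{1-\kappa}\le\sum p_i^{-2}\le9\tau^{-2}|s_n|_\phi^2. \tag{4.5}$$
Suppose that $h^{\kappa/2}\le p_i$ for all regular $i<n$, and that $h$ is less than the separation of the initial points. Insert Lemma 7 and (4.5) into Lemma 6. The irregular steps contribute $Ch^{2\alpha-1}|s_n|_\phi^2$, which is absorbed by the left-hand side if $h$ is below a fixed constant. Thus
$$h^\kappa|s_n|_\phi^2\le CL^{d+1}h^\sigma\,\Theta(X_n,h). \tag{4.6}$$

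If only finitely many steps were regular, one value of $h$ would serve for all $n$. Then $|s_n|_\phi$ would be bounded, which contradicts (4.5). Since $p_n\to0$, there are therefore infinitely many regular $n$ with $p_n\le p_i$ for all regular $i<n$. For these $n$, define $h$ by $h^{\kappa/2}=p_n$ and put $u=p_ns_n$.

For large $n$ we have $P_n(y_0)>p_n$ by (2.6), so the target is finite. Regularity and (4.4) give $s_n(x_{n+1})-f_n^*\ge\tau/3$. Because $x_{n+1}$ minimizes (3.1), every $y\in\mathcal D$ with $P_n(y)\ge p_n$ satisfies
$$s_n(y)-s_n(x_{n+1})\ge\Big(\frac{P_n(y)}{p_n}-1\Big)\frac\tau3.$$
Also $|s_n(x_{n+1})|\le\|f\|_\infty+\tau/3$. It follows that $|u(y)|\ge\tau P_n(y)/3-Cp_n$ throughout $\mathcal D$. By (2.6), condition (4.1) holds with fixed constants.

Lemma 8 and (4.6) now give
$$|u|_\phi^2\le CL^{d+1}h^{\sigma/2}(1+|u|_\phi^2),$$
so $|u|_\phi\to0$ along the chosen subsequence. Then $u(y_0)=\xi(y_0)(u)+O(p_n)$ tends to zero. This contradicts (4.1) at $y_0$. □

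### 4.3 Proofs of Theorems 3 and 5

Now $\phi(r)=r^3$. We write $x=(z,t)$, where $t$ is the last coordinate, and put $Q=[-2,2]^d$. The floor of the domain will have many small pits of slightly different depths. Function values that are correlated with these depths make $s_n$ close to a large multiple of $t$. The next point then falls into a pit again.

Assume $\vartheta\le1/(2\sqrt d)$. Fix a small $\varepsilon\in(0,1/8)$, and let $j_0$ be large. *In this subsection no constant $c$ or $C$ depends on $j_0$.* For $j\ge j_0$ put
$$h_j=2^{-j},\qquad\theta_j=h_j^\varepsilon,\qquad H_j=h_j\theta_j^{-4},\qquad\ell_j=j^{-2}/10,\qquad\theta=\theta_{j_0}.$$
Let $N_{j_0}=1$, and let $N_j=\lfloor c(\ell_j/H_j)^{d-1}\rfloor$ for $j>j_0$, with $c$ small. Define $\gamma_j=\theta_jh_j^{3/2}N_j^{-1/2}$. For large $j_0$,
$$H_j\le h_j^{1/2},\qquad\sum_j\theta_j\le C\theta,\qquad N_j\ge\theta_j^{-2}\quad(j>j_0). \tag{4.7}$$

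*Level $j$* consists of $N_j$ *clusters* in the ball $B(e_1/j,\ell_j)$. A cluster $M$ is determined by a point $y_M$ of the plane $t=0$, and these points are at least $4dH_j$ apart. The cluster consists of

- the *centre* $y_M+\gamma_je_d$ and the *ends* $y_M\pm h_je_1$, which together form its *core*;
- the *outer points* $y_M\pm iH_je_1$, $i=1,\dots,d$.

Let $\Lambda_MF$ be the value of $F$ at the centre minus the mean of its values at the ends.

Let $X_*$ consist of $0,e_1,\dots,e_{d-1}$ and the single cluster of level $j_0$. This set is unisolvent. Put
$$T'=\{-e_1\}\cup\{-(1+2^{-i})e_1:i\ge1\},$$
and let $T$ be the union of $X_*$, $T'$ and all the levels. The set $T$ is compact. We let $\mathcal D$ be the $\vartheta$-box with floor
$$b(z)=\min\{t'+\vartheta\|z-z'\|:(z',t')\in T\}.$$
It contains $T$.

**Lemma 9** *A function $w$ that vanishes on $X_*$ has Lipschitz constant at most $C|w|_Q/\theta$ on $Q$. If $X$ is finite and $X_*\subset X\subset T$, then $P_X$ has Lipschitz constant at most $C/\theta$ on $Q$. Moreover, a point $v\notin X$ of level $j$ satisfies:*

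1. *$P_X(v)\ge ch_j^{3/2}$, and $P_X(v)\ge cH_j^{3/2}$ if $v$ is an outer point;*
2. *$P_X(v)\le C_*h_j^{3/2}$, for a constant $C_*$, if $v$ is the only missing point of a core.*

**Proof:** To compare $w(x)$ and $w(y)$, we may replace $w$ by its interpolant on $X_*\cup\{x,y\}$. So let $w$ be a spline with $|w|_\phi\le1$. For $i<d$, the derivative $\partial_iw$ vanishes somewhere between $0$ and $e_i$, so it is bounded on $Q$ by (2.8).

If the centre of a cluster is lowered to $y_M$, then $\Lambda_M$ becomes an element of $\mathcal V$ of norm $\sqrt2h_j^{3/2}$. Hence
$$|\Lambda_Mw-\gamma_j\partial_dw(y)|\le\sqrt2h_j^{3/2} \tag{4.8}$$
for some $y\in Q$. At level $j_0$ we have $\Lambda_Mw=0$, so $|\partial_dw(y)|\le\sqrt2/\theta$. Now (2.8) proves the first assertion, and (2.1) proves the second. Item 1 follows from (2.6). Item 2 follows from (2.1) and (4.8), because $\gamma_j/\theta\le h_j^{3/2}$. □

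Call a finite set $X$ with $X_*\subset X\subset T$ *orderly* if it contains every cluster whose core it contains. Let $\nu_j$ be the proportion of the clusters of level $j$ that lie in $X$. Given numbers $a_j\ge0$, define
$$\eta_j=a_j\gamma_j\theta^2/\theta_j^2,\qquad a=\sum_j\nu_ja_j.$$

**Lemma 10** *Fix $f_0\in C_c^\infty(\mathbb R^d)$ and $C_0>0$. Let $X$ be orderly and $a\ge\theta^{-2}$. Let $g:X\to\mathbb R$ vanish outside the cores. On level $j$, assume that $|g|\le2\eta_j$, that $\Lambda_Mg=\eta_j$ for all $M\subset X$, and that $a_j\le C_0a$ unless $g$ vanishes on that level. Put $s=I_X(f_0+g)$.*

*Then there is $A\ge ca$ such that $s-At$ has Lipschitz constant at most $C\theta a$ on $Q$. Moreover,*
$$|s(v)-f_0(v)|\le C\theta^2aP_X(v),\qquad v\in T\setminus X. \tag{4.9}$$

**Proof:** By Lemma 9, $I_Xf_0$ has Lipschitz constant at most $C/\theta$, and by (2.2), $|I_Xf_0-f_0|\le CP_X$. Since $\theta^2a\ge1$, we may assume $f_0=0$. We construct a spline that nearly interpolates $g$, and then estimate the correction. The index $j$ is often dropped from $h_j$ and $H_j$.

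*A spline for one cluster.* Put $\omega_{M,r}=\delta_{y_M}-\frac12\delta_{y_M+re_1}-\frac12\delta_{y_M-re_1}$. The Vandermonde system
$$\sum_{i=1}^d\lambda_i(iH)^{2l}=-h^{2l},\qquad l=1,\dots,d,$$
has a solution with $\lambda_i=O(h^2/H^2)$. The functional $\omega_M=\omega_{M,h}+\sum_i\lambda_i\omega_{M,iH}$ then annihilates $\Pi_{2d+1}$. Its coefficient $w_j$ at $y_M$ lies in $[1/2,2]$.

Define $\psi_M=\omega_M*\phi/(2h^3)$ and $\varrho=\|x-y_M\|$. Taylor's theorem gives
$$\begin{aligned}\|\nabla^l\psi_M(x)\|&\le Ch^{-1}H^{1-l},&&\varrho\le2dH,\quad l=0,1,\\ \|\nabla^l\psi_M(x)\|&\le Ch^{-1}H^{2d}\varrho^{1-2d-l},&&\varrho\ge2dH,\quad l\le k.\end{aligned} \tag{4.10}$$
We have $\omega_{M,h}(\omega_{M,h}*\phi)=2h^3$. The other terms of $\psi_M$ have second derivatives $O(1/(hH))$ near $y_M$. Thus
$$\omega_{M,h}(\psi_M)=1+O(h/H). \tag{4.11}$$

*The slope.* Put
$$A=\theta^2\,\frac{\sum\nu_jw_ja_j}{\sum\nu_jw_j\theta_j^2},\qquad c_j=\eta_j-A\gamma_j,\qquad b_j=a\gamma_j\theta^2/\theta_j^2.$$
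Since $\nu_{j_0}=1$, we have $ca\le A\le Ca$. The assumptions give $|g|+A\gamma_j\le Cb_j$ on level $j$, and $|c_j|\le Cb_j$ if $\nu_j>0$. Note also that
$$b_j/h_j\le b_jN_j^{1/2}h_j^{-1}H_j^{-1/2}=a\theta^2\theta_j. \tag{4.12}$$

Let $\Psi_j=c_j\sum\psi_M$, summed over the clusters $M\subset X$ of level $j$. Define
$$\lambda=\sum_j\sum_{M\subset X}\frac{c_jw_j}{2h_j^3}\big(\delta_{y_M+\gamma_je_d}-\delta_{y_M}\big),\qquad U=\lambda*\phi,$$
where the inner sum is again over level $j$. We have
$$N_j\gamma_j^2h_j^{-3}=\theta_j^2,\qquad N_j\eta_j\gamma_jh_j^{-3}=a_j\theta^2.$$
So the choice of $A$ gives $\lambda(t)=0$, and hence $\lambda\in\mathcal V$. The same identities give $\sum\nu_jN_j|c_j|\gamma_jh_j^{-3}\le C\theta^2a$. By (2.7), with the $u_j$ at the vertices of a fixed simplex, and by direct differentiation,
$$|U|_\phi+\max_Q\|\nabla U\|\le C\theta^2a.$$
In the spline $S=At+U+\sum\Psi_j$, the coefficients at the points $y_M$ cancel. All its centres are therefore in $X$, and $I_XS=S$.

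*The residual.* We extend $g$ to $T$. If $M\not\subset X$, then its core has a point outside $X$, and we choose the value at one such point so that $\Lambda_Mg=A\gamma_j$. At all other points of $T\setminus X$ we put $g=0$. Still $|g|\le Cb_j$ on level $j$. Now $\Lambda_M(g-At)$ equals $c_j$ if $M\subset X$, and zero otherwise.

Summing (4.10) over the separated clusters gives $|\Psi_j|\le Cb_jH/h$ and $\|\nabla\Psi_j\|\le Cb_j/h$. It also shows that the clusters other than $M$ contribute $O(b_jh/H)$ to $\omega_{M,h}(\Psi_j)$. Replacing $\omega_{M,h}$ by $\Lambda_M$ changes this value by at most $C\gamma_jb_j/h\le Cb_jh/H$. Therefore, by (4.11), the function $R_j=g-At-\Psi_j$ satisfies
$$|R_j|\le Cb_jH/h,\qquad|\Lambda_MR_j|\le Cb_jh/H$$
on each cluster of level $j$. Its values at the two ends differ by at most $Cb_j$.

We match $R_j$ on a cluster by bumps. At the ends we use the affine function of the first coordinate through the two values, cut off at radius $H/2$. At the outer points we use bumps of radius $H/2$. All of these have size $b_jH/h$. What remains at the centre is $\Lambda_MR_j$, which takes a bump of radius $h/2$ and size $b_jh/H$.

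Let $G_j$ be the sum of these bumps over level $j$. By (2.5) and (4.12), both $|G_j|_Q$ and the Lipschitz constant of $G_j$ are at most $Ca\theta^2\theta_j$.

Let $\chi_j$ be a bump of size $1$, supported in $B(e_1/j,3\ell_j)$ and equal to $1$ on $B(e_1/j,2\ell_j)$. Like $G_j$, it vanishes at all points of $T$ outside level $j$. By (4.10), the derivatives of $(1-\chi_j)\Psi_j$ up to order $k$ are bounded by
$$CN_jb_jh_j^{-1}H_j^{2d}\ell_j^{1-2d-k}\le Cb_j/h_j\le Ca\theta^2\theta_j.$$
It follows that
$$F=-U+\sum_j\big(G_j-(1-\chi_j)\Psi_j\big)$$
equals $g-S$ on $T$, and that $|F|_Q$ and the Lipschitz constant of $F$ on $Q$ are at most $C\theta^2a$.

*Conclusion.* We have
$$s-At=(S-At)+F-(F-I_XF).$$
The first two terms have Lipschitz constants at most $C\theta^2a$. By Lemma 9, the third has Lipschitz constant at most $C\theta a$.

For $v\in T\setminus X$, identity (2.2) gives $|s(v)|\le|g(v)|+C\theta^2aP_X(v)$. If $g(v)\ne0$, then $v$ belongs to a level $j>j_0$. In that case (4.7) and Lemma 9 give $|g(v)|\le Cb_j\le C\theta^2ah_j^{3/2}\le C\theta^2aP_X(v)$. □

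**Lemma 11** *Let $j_0$ be sufficiently large, and let $X_n$ and $s_n$ be as in Lemma 10. Then $\min_{\mathcal D}s_n=\min_Ts_n$. If $f_n^*<\min s_n$, and the least value $\beta$ of (3.1) on $T\setminus X_n$ is at most $\theta^{5/4}a$, then $x_{n+1}\in T$.*

**Proof:** Let $y\in\mathcal D\setminus T$. By the definition of the floor, there is $v\in T$ such that the last coordinate of $y-v$ is at least $\vartheta\|y-v\|/2$. For $0\le\beta\le\theta^{5/4}a$, Lemmas 9 and 10 give
$$(s_n-\beta P_n)(y)-(s_n-\beta P_n)(v)\ge(c\vartheta-C\theta-C\theta^{1/4})\,a\|y-v\|>0.$$
The case $\beta=0$ proves the first assertion. For the second, $s_n-\beta P_n\ge f_n^*$ holds on $T$, so it holds strictly on $\mathcal D\setminus T$. □

**Proof of Theorem 3:** Choose $f_0$, independently of $j_0$, with $f_0(e_1)=1$ and $f_0=2$ on the rest of $T$. Put $a_{j_0}=0$ and $a_j=\theta^{-3/2}h_j^{-3/2}$ for $j>j_0$. Then, for $j>j_0$,
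$$\eta_j=\theta^{1/2}\theta_j^{-1}N_j^{-1/2}\le\theta^{1/2}.$$

To form the initial set, take $X_*$ and the whole of level $j_1=j_0+1$. Then add, one at a time, points of $T$ at which the current power function exceeds $C_*h_{j_1}^{3/2}$, until none remains. By Lemma 9 and compactness, this process ends, and it completes no further core.

We define the values $f=f_0+g$ as the algorithm proceeds. Initially, $g=\eta_{j_1}$ at the centres of level $j_1$, and $g=0$ at the other initial points. A later point receives $g=0$ unless it completes a core of some level $j$. In that case it receives $\eta_j$ if it is the centre, and $-2\eta_j$ if it is an end.

Put $p_n=\max_TP_n$, which is positive and nonincreasing, and $K=10\Gamma+4$. We prove by induction that $X_n$ is an orderly subset of $T$, and that
$$p_n\le KC_*h_j^{3/2}\qquad\text{whenever }\nu_j>0. \tag{4.13}$$
Both statements hold initially. Assume them for $n$.

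By (4.13), each $a_j$ with $\nu_j>0$ is at most $C\theta^{-3/2}/p_n$. Summing a geometric series gives the same bound for $a$. If $J$ is the first level with $\nu_J<1$, then $J>j_1$ and $p_n\ge ch_J^{3/2}$. Hence
$$a\ge a_{J-1}\ge c\theta^{-3/2}/p_n.$$
Also $a\ge a_{j_1}\ge\theta^{-2}$, so Lemma 10 applies. For large $j_0$, it yields
$$|s_n-2|\le C\theta^{1/2}\le1/2\qquad\text{on }T\setminus\{e_1\}.$$

By Lemma 11, $\min_{\mathcal D}s_n=1$, and this minimum is attained at the data point $e_1$. Admissibility and (3.3) give $1-5\Gamma\le f_n^*<1$. Hence
$$1/2\le s_n-f_n^*\le K/2\qquad\text{on }T\setminus X_n.$$
In Lemma 11 we therefore have $\beta\le K/(2p_n)\le C\theta^{3/2}a$. It follows that $x_{n+1}\in T$ and $P_n(x_{n+1})\ge p_n/K$.

If $x_{n+1}$ completes a core of level $j$, then Lemma 9 gives $p_n\le KC_*h_j^{3/2}$. A missing outer point of that cluster would give $p_n\ge cH_j^{3/2}$, which is impossible for large $j_0$. This completes the induction.

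Finally, extend each nonzero value of $g$ on level $j$ by a scaled copy, of radius $h_j/3$, of one fixed smooth bump. The supports are disjoint. Level $j$ contributes at most
$$C\eta_jh_j^{-\alpha}\le Cj^{d-1}h_j^{(1-4\varepsilon)(d-1)/2-\varepsilon-\alpha}$$
to the $C^\alpha$ norm. These numbers are summable if $\varepsilon$ was chosen small enough.

Let $f$ be $f_0+g$ minus a large smooth bump supported in $\mathcal D\cap\{t>1\}$, so that $\min f<1$. Since the rule is deterministic, its run on $f$ is the sequence just constructed. On that sequence $f\ge1$. □

**Proof of Theorem 5:** Take $f_0=1$ on $T'$ and $f_0=0$ on $T\setminus T'$. Put $a_j=\theta^{-2}$ for all $j$. Let $g=\eta_j$ at every centre of level $j$, and $g=0$ elsewhere on $T$. Now $\eta_j=h_j^{3/2}\theta_j^{-1}N_j^{-1/2}$. As above, for small $\varepsilon$, the values $f_0+g\ge0$ extend to a function $f\in C^\alpha$ with $\min f<0$.

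Start from $X_*$. As long as $X_n$ is orderly, Lemma 10 applies with $C_0=1$. Put
$$\beta_0=\theta^{3/2}a,\qquad p=\max_{T\setminus T'}P_n,\qquad\bar p=\max_TP_n.$$
For large $j_0$, (4.9) gives $|s_n-f_0|\le\beta_0P_n/2$ on $T\setminus X_n$. We choose the target as follows.

1. If $\beta_0\bar p\ge1/4$, let $f_n^*=-(4\tau+1)\beta_0\bar p$. Then $f_n^*\le\min s_n-\tau$, and the least value of (3.1) on $T\setminus X_n$ is at most $(4\tau+6)\beta_0$.
2. Otherwise, let $f_n^*=-\beta_0p$. Here $s_n\ge7/8$ on $T'$ and $s_n\ge-\beta_0p/2$ on the rest of $T$, so the target is admissible. The least value of (3.1) on $T\setminus X_n$ is at most $3\beta_0/2$, while its values on $T'\setminus X_n$ exceed $3\beta_0$.

In both cases Lemma 11 gives $x_{n+1}\in T$, and in the second case $x_{n+1}\notin T'$. Whenever $x_{n+1}\notin T'$, we have $s_n(x_{n+1})-f_n^*\ge\beta_0p/2$, and so $P_n(x_{n+1})\ge p/(8\tau+12)$. As in the previous proof, this keeps the sets $X_n$ orderly. The run therefore stays in $T$ and does not converge.

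Suppose that the first case occurs only finitely often. Since $P_n(x_{n+1})\to0$, we have $p\to0$. By Lemma 9, every level is eventually complete, so $a\to\infty$. But some isolated point of $T'$ is never chosen, so $\bar p$ stays away from zero by (2.6). Thus $\beta_0\bar p\to\infty$, which is a contradiction. □

## 5 Relations to statistical global optimization

The P-algorithm of Kushner [4] and Žilinskas [13] maximizes the probability of improving the best known value by at least $\tau$. Suppose that the Gaussian model has conditional mean $s_n$ and conditional standard deviation proportional to $P_n$. Then the algorithm minimizes (3.1) with $f_n^*=\min_if(x_i)-\tau$, even when this target exceeds $\min s_n$.

The proof of Theorem 2 does not use admissibility, so that theorem also holds for this P-algorithm. In particular, it covers $\phi(r)=r$, which corresponds to Lévy's Brownian motion, the multivariate form of Kushner's model. The objective is not assumed to be a sample path of the model or to lie in its native space.

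## 6 Search strategies and practical questions

The cycle in Section 6 of [3] uses the targets
$$f_n^*=\min s_n-W_n\big(F_n-\min s_n\big), \tag{6.1}$$
where $F_n$ is one of the known function values and $W_n$ runs through finitely many values from $1$ down to $0$. When $W_n=0$ and the predicted relative improvement is tiny, the target is lowered by one per cent of the modulus of the best value. On nonconstant data these targets satisfy (3.3), so the construction of Theorem 3 defeats this cycle. We have not considered the optional replacement of large values by the median.

Conversely, suppose that $F_n=\max_if(x_i)$, that the initial values are not all equal, and that $f$ has no zero in $\mathcal D$. Then every step of the cycle satisfies (3.2) for some fixed $\tau>0$, and Theorem 2 applies to objectives in $C^\alpha$, $\alpha>(d-1)/2$.

When nothing is known about the smoothness of $f$, one can add a step with $f_n^*=-\infty$ to each cycle, as in the version described by Nannicini [5]. Corollary 8 of [3] then gives convergence for every continuous function. Theorem 3 shows that some safeguard of this kind is necessary for such a guarantee.

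## 7 Conclusions

On connected Lipschitz domains in two or more dimensions, a fixed margin on every iteration can replace the factor $\|s_n\|_\infty$ in (1.1) if the objective has more than $(d-1)/2$ derivatives. For cubic splines, no smaller exponent suffices on this class of domains.

We have not settled the endpoint $\alpha=(d-1)/2$, or the sharpness of the exponent for linear and thin plate splines. Our counterexamples also use a roughened face and initial points close to that face. Whether less smoothness suffices on an exact box remains open.
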